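# Nearly Tight Size Bounds for Linear Formulations of the Equality Generalized Traveling Salesman Problem with Large Equal Clusters

Claude

*Autonomous unpublished manuscript*

In the symmetric Equality Generalized Traveling Salesman Problem (E-GTSP), $n$ nodes are divided into $m\ge5$ clusters, and a tour goes through exactly one node of each. We ask how many inequalities are needed to describe the E-GTSP polytope when arbitrary additional variables are allowed. Let $n_1\le n_2\le n_3$ be the three smallest cluster sizes. We prove that, for an absolute constant $\alpha$, at least $2^mn_1n_2n_3/m^\alpha$ inequalities are needed whenever $n_3\ge m^\alpha$. For equal clusters of at least $m^\alpha$ nodes the answer is therefore $2^mn^3$ up to a factor polynomial in $m$, and it is attained by the Bellman–Held–Karp recursion. The bound is unconditional, and also holds for relaxations that are only required to be exact for metric costs.

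---

Fischetti, Salazar and Toth (1997) solve E-GTSP by linear programming over the convex hull $P^=$ of its tours. Their Section 4 contains an observation of a different nature. Once the cluster sequence is given, a best tour is found by one shortest path computation for each node of a smallest cluster. Enumerating the sequences then solves E-GTSP in $O((m-1)!\,n^3)$ time. The recursion of Bellman (1962) and Held and Karp (1962) replaces the factorial by $2^m$, and turns the method into a linear program with at most $2^mn_1n^2$ inequalities.

Three things are paid for in this count: the edges, the record of the visited clusters, and the record of the starting node. The first is unavoidable, as the dimension of $P^=$ is essentially the number of edges. The other two look like features of dynamic programming. Does every linear description of $P^=$ have to pay for them, and does it have to pay their *product*? We show that it does, up to a polynomial in $m$, if all clusters other than the smallest have the same size and this size exceeds a fixed power of $m$.

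Lower bounds for formulations with additional variables go back to Yannakakis (1991). Since the polytope of the $m$-node Traveling Salesman Problem (TSP) is a face of $P^=$, the results of Fiorini et al. (2015) and Rothvoss (2017) give the bounds $2^{\Omega(\sqrt m)}$ and $2^{\Omega(m)}$, respectively. Pelleriti and Pokutta (2026a) obtain $2^{\Omega(m)}$ even for approximate and semidefinite TSP formulations. These bounds do not reach the base 2, and do not grow with the clusters. Fiorini and Pashkovich (2015) prove $\Omega(2^{m/4}/\sqrt m)$ for TSP formulations based on uncapacitated flows. A near-cubic bound is known for a different polytope, that of spanning trees (Pelleriti and Pokutta 2026b). On the algorithmic side, Kowalik and Lauri (2016) show that improving the base 2 for colorful paths would improve it for Set Cover. To our knowledge, earlier work does not exclude formulations of $P^=$ of size $1.99^mn^{O(1)}$, or of size $f(m)n^{2.99}$. Our theorem excludes both.

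Section 1 gives the definitions and the upper bound. Section 2 introduces the inequalities responsible for the lower bound, and states the results. Two moment estimates are derived in Section 3, and are applied to sets of tours in Section 4. Section 5 completes the proof.

## 1. BASIC DEFINITIONS

The node set $N$ is partitioned into clusters $C_1,\dots,C_m$, where $m\ge5$. We let $n_h:=|C_h|$ and assume $n_1\le\dots\le n_m$. Node $v$ belongs to $C_{h(v)}$, and $E$ is the set of undirected edges joining different clusters. A *tour* is a cycle with exactly one node in each cluster. The polytope $P^=$ is the convex hull of the edge and node incidence vectors $(x,y)$ of the tours.

A *relaxation* is a system of linear equations and inequalities, in $(x,y)$ and any additional variables, whose projection on $(x,y)$ contains $P^=$. Its *size* is the number of inequalities. The *extension complexity* $\operatorname{xc}(P^=)$ is the least size of a relaxation whose projection equals $P^=$.

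The following construction is standard; it appears for colorful cycles in Kaibel et al. (2012).

**Proposition 1.1.** $\operatorname{xc}(P^=)\le 2^mn_1n^2$.

**Proof.** Build a network with a source, a sink, and a state $(a,S,v)$ for each $a\in C_1$, $S\subseteq\{2,\dots,m\}$ and $v$ with $h(v)\in S$. Its arcs are:

- source $\to(a,\{h(v)\},v)$, representing edge $[a,v]$;
- $(a,S,u)\to(a,S\cup\{h(v)\},v)$ for $h(v)\notin S$, representing $[u,v]$;
- $(a,\{2,\dots,m\},v)\to$ sink, representing $[v,a]$.

The network is acyclic, and its source–sink paths represent precisely the tours. Hence its unit flows project onto $P^=$. The only inequalities are the nonnegativity constraints on at most $2n_1n+2^{m-3}n_1n^2$ arcs. ∎

We will work with *standard tours*, i.e., tours $T=(v_1,\dots,v_m)$ with $v_1\in C_1$ and $v_m\in C_2$. The index $p$ is the *position* of $v_p$, and *edge* $p$ is $[v_{p-1},v_p]$, where $v_0:=v_m$. For a set $A$ of standard tours, $\mu(A)$ is the fraction of all standard tours that belong to $A$.

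A *class* $\mathcal C$ is the set, assumed nonempty, of all standard tours having prescribed nodes in a given set $F$ of *fixed* positions. The other positions are *free*. A *gap* is a maximal run of cyclically consecutive free positions, and $d(F)$ is the number of gaps. An edge is *fixed* if both its ends are, and *free* otherwise. The *density* of $A$ in $\mathcal C$ is $|A\cap\mathcal C|/|\mathcal C|$.

## 2. POLYHEDRAL RESULTS

### 2.1. The Winding Inequalities

Let $K$ be the absolute constant of Lemma 3.2 below, and choose a prime $M$ with $Km^2<M\le2Km^2$. We identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$.

A *labeling* gives each node $v$ a pair $X(v)=(t(v),\sigma(v))\in\mathbb Z_M^2$, and each cluster $C_h$ a value $\beta_h\in\mathbb Z_M$, subject to $\sum_h\beta_h\equiv-1\pmod M$. A node of $C_1$ is *admissible* if $t(v)=1$, a node of $C_2$ if $t(v)=m$, and any other node if $2\le t(v)\le m-1$. For each edge $[u,v]$ with admissible ends such that $t(v)=t(u)+1$ or $(t(u),t(v))=(m,1)$, define

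$$c_{[u,v]}:=\big(\sigma(v)-\sigma(u)+\beta_{h(v)}\big)\bmod M .$$

Set $c_e:=M$ for all other edges. The *winding inequality* of the labeling is

$$\sum_{e\in E}c_ex_e\ge M-1. \tag{2.1}$$

Its validity rests on a congruence, in the manner of Gomory (1969).

**Lemma 2.1.** *Inequality* (2.1) *is valid for* $P^=$.

**Proof.** It is enough to consider a tour with no edge of coefficient $M$. The tour consists of two paths between its nodes in $C_1$ and $C_2$. One of them has interior nodes. Along this path $t$ goes from 1 to $m$ in steps of $\pm1$, and at most $m-1$ edges are available. So the tour is standard, with $t(v_p)=p$ for all $p$. Its coefficients are

$$g_p(T):=\big(\sigma(v_p)-\sigma(v_{p-1})+\beta_{h(v_p)}\big)\bmod M,\qquad p=1,\dots,m. \tag{2.2}$$

Their sum is nonnegative and congruent to $-1$, hence at least $M-1$. ∎

We use (2.2) as the definition of $g_p(T)$ for every standard tour $T$.

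### 2.2. The Size of a Formulation

**Theorem 2.1.** *There is an absolute constant $\alpha$ such that, if $n_3\ge m^\alpha$, every relaxation that implies all the winding inequalities has size at least*

$$2^m\,n_1n_2n_3\,/\,m^{\alpha}.$$

Lemma 2.1 and Proposition 1.1 then give the answer to our question.

**Corollary 2.1.** *If $n_2=\dots=n_m\ge m^\alpha$, then*

$$2^mn_1n^2/m^{\alpha+2}\ \le\ \operatorname{xc}(P^=)\ \le\ 2^mn_1n^2 .$$

Equal clusters of size $\lceil m^\alpha\rceil$ show that no general bound $(2-\epsilon)^mn^{O(1)}$ holds. For fixed $m$ and equal clusters we get $\operatorname{xc}(P^=)=\Theta(n^3)$. The corollary also shows that the factor $n_1$, which Fischetti et al. obtain by starting from a smallest cluster, is the correct one over its whole range $1\le n_1\le n_2$.

**Corollary 2.2.** *If $n_3\ge m^\alpha$, the bound of Theorem 2.1 holds for every relaxation that gives the optimal E-GTSP value for all integer edge costs in $[M,2M]$. All such costs satisfy the triangle inequality.*

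**Proof.** Add the equation $\sum_ex_e=m$, which does not change the size. Exactness for the costs $M+c_e$ now implies (2.1). ∎

## 3. MOMENT ESTIMATES

From now on the labeling is chosen uniformly at random. Thus the pairs $X(v)$ and the values $\beta_2,\dots,\beta_m$ are independent and uniform. We write $\|f\|_q:=(\mathbb E|f|^q)^{1/q}$ and $\psi(s):=\exp(2\pi\sqrt{-1}\,s/M)$. For a set $A$ of tours, $\Pr_A$ and $\operatorname{avg}_{T\in A}$ refer to a uniform choice of $T\in A$.

### 3.1. Random Node Labels

A nonempty subset $A$ of a class is *$\kappa$-spread* if, for every set $Q$ of free positions, at most a fraction $\kappa^{-|Q|}$ of its tours have any prescribed nodes in the positions $Q$. This notion, and the idea of enforcing it by fixing coordinates, come from Göös et al. (2016); see also Kothari et al. (2022) and Alweiss et al. (2021).

**Lemma 3.1.** *Let $A$ be $\kappa$-spread, let $I$ be a set of $i\ge1$ free positions, and let $\chi_p$ $(p\in I)$ be nontrivial characters of $\mathbb Z_M^2$. Given constants $\varphi(T)$ of modulus at most 1, set*

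$$f:=\operatorname{avg}_{T\in A}\ \varphi(T)\prod_{p\in I}\chi_p(X(v_p)).$$

*Then $\|f\|_q\le(4qm/\kappa)^{i/2}$ for every positive even integer $q$.*

**Proof.** Expand $\mathbb E|f|^q$ as an average over $q$ independent tours of $A$. Their positions in $I$ form $qi$ slots. A term vanishes if some node occupies exactly one slot, and has modulus at most 1 otherwise. In the latter case at least $qi/2$ slots repeat a node from a slot of an earlier tour.

There are at most $2^{qi}(qm)^{qi/2}$ ways to select $qi/2$ slots and, for each of them, a slot of an earlier tour. Exposing the tours in order, we see that the selected repetitions all occur with probability at most $\kappa^{-qi/2}$. ∎

### 3.2. Random Cluster Labels

The second estimate follows the scheme of Bonami (1970) and Beckner (1975), in which a two-term inequality is extended to products. The work of Kane and Tao (2017) on additive energy in the cube is in a similar spirit. We need the inequality with multiplicative constant 1, since any loss would be repeated for each cluster.

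**Lemma 3.2.** *There is an integer $K\ge12$ with the following property. Let $\lambda:=K/(K-4)$, $0<\Omega\le1$ and $q:=K/\Omega$. Let $z$ be uniform on the vertices of a regular polygon with at least $K$ vertices, inscribed in the complex unit circle. Then, for all $x,y\ge0$,*

$$\|x+yz\|_q\le\big(x^\lambda+y^\lambda\Omega^{1-\lambda}\big)^{1/\lambda}. \tag{3.1}$$

**Proof.** The left side is symmetric in $x$ and $y$, and $\Omega^{1-\lambda}\ge1$. So we may assume $x=1$ and $0<y\le1$. Let $s:=qy$, and let $B$ denote the right side of (3.1).

Choose $L\ge1$ so that $\mathbb E\exp(-L(1-\operatorname{Re}z)/4)\le e^{-4}$ for all such polygons with at least $L$ vertices. This is possible because at most a fraction $\phi/\pi+1/L$ of the vertices lie within angle $\phi$ of 1. We will take $K\ge L$.

*Case $s>L$.* We have

$$|1+yz|^2=(1+y)^2-2y(1-\operatorname{Re}z)\le(1+y)^2\exp\big(-y(1-\operatorname{Re}z)/2\big),$$

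so $\mathbb E|1+yz|^q\le e^{-4}(1+y)^q$. Hölder's inequality gives $1+y\le B(1+\Omega)^{4/K}$. Hence $(1+y)^q\le e^4B^q$, as required.

*Case $s\le L$.* We have $|1+yz|^q\le\exp(s\operatorname{Re}z+sy/2)$ and $y\le s/K$. Since $\mathbb E\operatorname{Re}z=0$, convexity gives $\mathbb E\exp(s\operatorname{Re}z)\le\cosh s\le\exp(s\tanh s)$. Therefore

$$\ln\mathbb E|1+yz|^q\le s\big(\tanh s+s/(2K)\big). \tag{3.2}$$

Moreover $y^\lambda\Omega^{1-\lambda}=y(s/K)^{\lambda-1}\le L/K$. Using $\ln(1+u)\ge u(1-u)$ and $\lambda-1\le1/2$, we obtain

$$\ln B^q\ge a_Ks^\lambda\ge a_K\,s\min\{\sqrt s,1\},\qquad a_K:=(1-L/K)K^{1-\lambda}/\lambda. \tag{3.3}$$

On $(0,L]$, the supremum of $\tanh s/\min\{\sqrt s,1\}$ is less than 1, and $s/\min\{\sqrt s,1\}\le L$. As $a_K\to1$ for $K\to\infty$, the right side of (3.2) is at most that of (3.3) once $K$ is large enough. ∎

**Lemma 3.3.** *Let $\omega_0:=1$, and let $\omega_s\ge0$ $(s\in\mathbb Z_M\setminus\{0\})$ have sum $\Omega\in(0,1]$. For a finite set $H$ and $u\in\mathbb Z_M^H$, let $\omega(u):=\prod_{h\in H}\omega_{u_h}$. Suppose that complex numbers $a_u$ satisfy $\sum_u|a_u|\le1$ and $|a_u|\le R\,\omega(u)$. Then, for $\beta$ uniform in $\mathbb Z_M^H$,*

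$$\mathbb E\Big|\sum_ua_u\psi(\beta\cdot u)\Big|^{K/\Omega}\le R^{4/\Omega}.$$

**Proof.** Let $q$ and $\lambda$ be as in Lemma 3.2, and restrict all sums to indices of positive weight. We claim that, for arbitrary coefficients,

$$\Big\|\sum_ua_u\psi(\beta\cdot u)\Big\|_q^\lambda\le\sum_u|a_u|^\lambda\omega(u)^{1-\lambda}. \tag{3.4}$$

For $|H|=1$, let $y:=\sum_{s\ne0}|a_s|$. If $y=0$ the claim is trivial. Otherwise the function is a convex combination of the functions $a_0+y(a_s/|a_s|)\psi(\beta s)$ with $s\ne0$ and $a_s\neq0$. As $M$ is prime, (3.1) applies to each of them. Hölder's inequality gives $y^\lambda\Omega^{1-\lambda}\le\sum_{s\ne0}|a_s|^\lambda\omega_s^{1-\lambda}$, and (3.4) follows.

For larger $H$, pick $h\in H$ and write the function as $f=\sum_s\psi(\beta_hs)f_s$, where $f_s$ does not depend on $\beta_h$. Apply the previous case to $\beta_h$, and then the triangle inequality for $\|\cdot\|_{q/\lambda}$:

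$$\|f\|_q^\lambda\le\Big\|\sum_s\omega_s^{1-\lambda}|f_s|^\lambda\Big\|_{q/\lambda}\le\sum_s\omega_s^{1-\lambda}\|f_s\|_q^\lambda .$$

Induction proves (3.4). Under our assumptions its right side is at most $R^{\lambda-1}$, and $q(\lambda-1)/\lambda=4/\Omega$. ∎

## 4. SAFE SETS OF TOURS

Fix integers $w_1,\dots,w_m$ that differ by at most 1 and have sum $2M-1$. Each lies between 0 and $2M/m+1<M$. As $M\ge m^2$,

$$\text{any collection of at most }m/2-1\text{ of the }w_p\text{ has sum at most }M-1. \tag{4.1}$$

A standard tour is *tight* if it satisfies (2.1) with equality. It is *heavy* if $t(v_p)=p$ and $g_p(T)=w_p$ for all $p$; its slack in (2.1) is then $M$. For a given $T$, the vector $(t(v_p),g_p(T))_{p=1}^m$ is uniform subject to $\sum_pg_p\equiv-1$. Hence $T$ is heavy with probability $M^{1-2m}$.

For $0<\theta\le1$, a set $A$ of standard tours is called *$\theta$-safe* if

$$\Pr[A\text{ contains no tight tour}\mid T\text{ is heavy}]\ge\theta\qquad\text{for all }T\in A.$$

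Subsets of a $\theta$-safe set are $\theta$-safe. In Section 5, safe sets will arise from the tours at which one inequality of a relaxation is slack. Here we show that they are small. The first lemma accounts for the factor $n_1n_2n_3$, and the second for the factor $2^m$.

### 4.1. Fixing Three Nodes

Let $q(\theta)$ be the least even integer $q$ with $2^q\ge M^{2m}/\theta$, and let $\kappa(\theta):=36\,q(\theta)m^3M^4$.

**Lemma 4.1.** *If $A$ is nonempty and $\theta$-safe, some class $\mathcal C$ with $|F|\ge3$ satisfies $|A\cap\mathcal C|\ge\kappa(\theta)^{-|F|}|A|$.*

**Proof.** Write $q=q(\theta)$ and $\kappa=\kappa(\theta)$. Choose a class maximizing $\kappa^{|F|}|A\cap\mathcal C|$, where $F=\emptyset$ is allowed. The stated inequality holds, and $A':=A\cap\mathcal C$ is $\kappa$-spread by maximality. Suppose that $|F|\le2$.

Condition on $\beta$ and on any labels of the fixed nodes with $t(v_p)=p$ for $p\in F$. For each $T\in A'$ there are labels $X_p(T)$, $p\notin F$, which make $T$ tight when given to its free nodes. Indeed, take $t(v_p)=p$, and choose the free values of $\sigma$ one after the other so that at most two of the $g_p(T)$ are nonzero. Their sum is at most $2M-2$ and is congruent to $-1$, so it equals $M-1$. Define

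$$Z:=\operatorname{avg}_{T\in A'}\prod_{p\notin F}\big(M^2\cdot\mathbf 1[X(v_p)=X_p(T)]\big).$$

Expand each factor in characters. Then $Z-1$ is a sum of functions as in Lemma 3.1, with at most $(mM^2)^i$ functions for each $i\ge1$. Therefore

$$\|Z-1\|_q\le\sum_{i\ge1}(mM^2)^i(4qm/\kappa)^{i/2}=\sum_{i\ge1}3^{-i}=\tfrac12 .$$

If $A'$ has no tight tour then $Z=0$, which has probability at most $2^{-q}$ by Markov's inequality.

Consider now the event that $t(v_p)=p$ on $F$ and $A'$ has no tight tour. We have shown that its probability is at most $2^{-q}\le\theta M^{-2m}$. Safety, applied to any one $T\in A'$, shows that its probability is at least $\theta M^{1-2m}$. This is a contradiction. ∎

### 4.2. Restricting the Cluster Sequence

Let $D:=6mM^3$ and $\Lambda:=m^4D^K$. Both are bounded by fixed powers of $m$.

**Lemma 4.2.** *Assume $n_3\ge64m^2\Lambda D^6$. Let $A$ be $\theta$-safe, with density $\rho_0$ in a class whose set $F_0$ of fixed positions contains $1$ and $m$. Then $\delta:=\rho_0(4\Lambda)^{-|F_0|}$ satisfies*

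$$\theta\,\delta\le2^{1-m}.$$

**Proof.** We may assume $2^{-m}<\delta\le1$. Let $\gamma:=\max\{2,\delta^{-2/m}\}$, so that $2\le\gamma<4$.

*Step 1: choice of a class.* Among all classes with $1,m\in F$, choose $\mathcal C$ maximizing $\rho\,\gamma^{-|F|}\Lambda^{-d(F)}$, where $\rho$ is the density of $A$ in $\mathcal C$. Write $A':=A\cap\mathcal C$, $d:=d(F)$ and $m':=m-|F|$. Comparison with the given class shows that

$$1\ge\rho\ge\delta\,\gamma^{|F|}\Lambda^d. \tag{4.2}$$

Since $1/\delta\le\gamma^{m/2}$, we get $|F|\le m/2\le m'$. In particular $d\ge1$, and the number of fixed edges is $|F|-d\le m/2-1$.

Let $Q$ be a set of free positions. By maximality, every property $\mathcal P$ of the nodes in the positions $Q$ satisfies

$$\Pr\nolimits_{A'}[\mathcal P]\le\gamma^{|Q|}\Lambda^{d(F\cup Q)-d}\,\Pr\nolimits_{\mathcal C}[\mathcal P]. \tag{4.3}$$

Let $H$ index the $m'$ clusters that occupy the free positions. Each has at least $n_3$ nodes, and $d(F\cup Q)\le d+|Q|$. Hence $A'$ is $n_3/(4\Lambda)$-spread.

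*Step 2: Fourier expansion.* For the rest of the proof, condition on the event that $t(v_p)=p$ at the fixed positions and $g_p=w_p$ on the fixed edges. The fixed edges do not form a cycle, so this event has the same probability for every $\beta$. Consequently the values $\beta_h$, $h\in H$, and the node labels in these clusters remain independent and uniform.

For $T\in A'$, let $Y(T)$ list $t(v_p)$ at the free positions and $g_p(T)$ on the free edges. It is uniform on the affine space $W$ over $\mathbb Z_M$ defined by

$$\sum_{\text{free edges}}g_p\equiv-1-\sum_{\text{fixed edges}}w_p .$$

There is a point $y^\circ\in W$ such that $T$ is heavy exactly when $Y(T)=y^\circ$. There is also a point $y^*\in W$ such that $T$ is tight whenever $Y(T)=y^*$. To obtain it, take $t(v_p)=p$, give one free edge the value $M-1-\sum_{\text{fixed edges}}w_p$, and give the others the value 0. This is possible by (4.1).

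Let $Z(y):=|W|\Pr_{A'}[Y(T)=y]$, and let $\mathcal B$ be the event that $A'$ has no tight tour. On $\mathcal B$ we have $Z(y^*)=0$. Averaging the definition of safety over $T\in A'$ gives

$$\theta\le\mathbb E\big[\mathbf 1_{\mathcal B}\,Z(y^\circ)\big]. \tag{4.4}$$

The characters on $W$ have the form $\chi=\psi(\sum\zeta_pt(v_p)+\sum\xi_pg_p)$, with one $\zeta_p$ for each free position and one $\xi_p$ for each free edge. The vector $\xi$ matters only up to adding a constant. Call $\xi_p$ the *level* of the free position $p$, and choose the constant so that 0 is a most frequent level. Then

$$Z(y)=1+\sum_{\chi\ne1}f_\chi\,\overline{\chi(y)},\qquad f_\chi:=\operatorname{avg}_{T\in A'}\chi(Y(T)). \tag{4.5}$$

*Step 3: reduction to one character.* Given $\chi$, define

$$I:=\{p\notin F:(\zeta_p,\xi_p-\xi_{p+1})\ne(0,0)\},\qquad Q:=\{p\notin F:\xi_p\ne0\}.$$

Let $i:=|I|$, and let $j$ be the number of gaps contained in $Q$.

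If a gap misses $I$ and is not contained in $Q$, all coefficients of its positions and edges vanish. Thus $\chi$ is determined by $I$ with its nonzero pairs, by the $j$ gaps in $Q$, and by the first level in at most $i+j$ gaps. At most $(mM^3)^{i+j}$ characters therefore have given $(i,j)$, and $i+j\ge1$ for $\chi\ne1$. With $\eta_\chi:=D^{-(i+j)}$ we obtain

$$\sum_{\chi\ne1}\eta_\chi\le(6/5)^2-1<\tfrac12 .$$

It suffices to find, for each $\chi\ne1$, an exponent $q_\chi\ge1$ such that

$$\mathbb E\big(|f_\chi|/\eta_\chi\big)^{q_\chi}\le2^{-m}/\delta. \tag{4.6}$$

Indeed, let $\Gamma:=\sum_{\chi\ne1}\eta_\chi(|f_\chi|/\eta_\chi)^{q_\chi}$. Then $\sum_{\chi\ne1}|f_\chi|\le\frac12+\Gamma$. On $\mathcal B$, equation (4.5) at $y^*$ forces $\Gamma\ge\frac12$, and so $Z(y^\circ)\le\frac32+\Gamma\le4\Gamma$. By (4.4) and (4.6), $\theta\le4\,\mathbb E\Gamma\le2^{1-m}/\delta$.

*Step 4: proof of* (4.6). Up to a factor of modulus 1 that does not depend on $T$,

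$$\chi(Y(T))=\psi\Big(\sum_{p\notin F}\xi_p\beta_{h(v_p)}\Big)\prod_{p\in I}\psi\big(\zeta_pt(v_p)+(\xi_p-\xi_{p+1})\sigma(v_p)\big). \tag{4.7}$$

*Case (a): $j\le2i$.* Here $i\ge1$. Condition on $\beta$ and apply Lemma 3.1 with $q_\chi:=2m$. We get

$$\big(\|f_\chi\|_{2m}/\eta_\chi\big)^2\le\big(32m^2\Lambda D^6/n_3\big)^i\le\tfrac12,$$

so the left side of (4.6) is at most $2^{-m}$.

In the remaining cases $j>2i$, and we condition on the node labels in the clusters of $H$ instead. Let $U(T)\in\mathbb Z_M^H$ assign to each cluster the level of its position in $T$. By (4.7),

$$|f_\chi|=\Big|\sum_ua_u\psi(\beta\cdot u)\Big|,\qquad|a_u|\le\Pr\nolimits_{A'}[U=u],$$

where the $a_u$ do not depend on $\beta$.

A gap containing $i'$ positions of $I$ splits into at most $i'+1$ runs of constant level. Unless the gap lies in $Q$, one of these runs has level 0. Hence at most $i+j$ distinct nonzero levels occur, and

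$$d(F\cup Q)\le d-j+i. \tag{4.8}$$

Let $\ell_s$ be the number of free positions of level $s$, and let $\ell:=|Q|=m'-\ell_0$. For $T$ uniform in $\mathcal C$, the vector $U$ is uniform among those with $\ell_s$ entries equal to $s$. Expand $1=(\sum_s\ell_s/m')^{m'}$ by the multinomial theorem. There are at most $(m'+1)^{i+j}\le m^{i+j}$ nonzero terms, and the term with exponents $\ell_s$ is the largest. Thus, for every attainable $u$,

$$\Pr\nolimits_{\mathcal C}[U=u]\le m^{i+j}\prod_s(\ell_s/m')^{\ell_s}. \tag{4.9}$$

*Case (b): $j>2i$ and $\ell>m'/2$.* Now $\ell_s\le\ell_0<m'/2$ for all $s$, so the product in (4.9) is at most $2^{-m'}$. Parseval's identity and (4.2), with $\gamma\ge2$ and $d\ge j$, give

$$\mathbb E|f_\chi|^2\le\max_u\Pr\nolimits_{A'}[U=u]\le m^{i+j}2^{-m'}/\rho\le m^{i+j}\Lambda^{-j}\,2^{-m}/\delta .$$

As $(mD^2)^{i+j}\le\Lambda^j$, inequality (4.6) holds with $q_\chi:=2$.

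*Case (c): $j>2i$ and $\ell\le m'/2$.* Let $\omega_0:=1$ and $\omega_s:=2\ell_s/m'$ for $s\ne0$. Then $\Omega=2\ell/m'\in(0,1]$. Since $1+x\ge2^x$ on $[0,1]$,

$$(\ell_0/m')^{\ell_0}=(1+\ell/\ell_0)^{-\ell_0}\le2^{-\ell}.$$

The product in (4.9) is therefore at most $4^{-\ell}\omega(u)$. The vector $U$ depends only on the nodes in the positions $Q$, so (4.3) and (4.8) give

$$|a_u|\le R\,\omega(u),\qquad R:=(\gamma/4)^\ell\,\Lambda^{i-j}m^{i+j}.$$

Apply Lemma 3.3, with $q_\chi:=K/\Omega$. Recalling that $m^4D^K=\Lambda$, we find

$$\mathbb E\big(|f_\chi|/\eta_\chi\big)^{q_\chi}\le\big(R^4D^{K(i+j)}\big)^{1/\Omega}=(\gamma/4)^{2m'}\Lambda^{(5i-3j)/\Omega}\le(\gamma/4)^m .$$

Finally $(\gamma/4)^m=\max\{2^{-m},(2^{-m}/\delta)^2\}\le2^{-m}/\delta$. This proves (4.6), and the lemma. ∎

## 5. THE LOWER BOUND

We now prove Theorem 2.1. All constants in $O(\cdot)$ are absolute.

### 5.1. The Measure of a Safe Set

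Let $\theta_0:=2^{-m}n_3^{-3}$. We have $\kappa(\theta)\le m^{O(1)}\ln(e/\theta)$, and so $\kappa(\theta_0)\le m^{O(1)}(1+\ln n_3)$. For $\alpha$ large enough, the assumption $n_3\ge m^\alpha$ therefore implies

$$n_3\ge64m^2\Lambda D^6\qquad\text{and}\qquad n_3\ge4\Lambda\kappa(\theta)\ \text{ for all }\theta\in[\theta_0,1].$$

Let $A$ be nonempty and $\theta$-safe, with $\theta\ge\theta_0$, and write $\kappa=\kappa(\theta)$. Lemma 4.1 gives a class $\mathcal C$ with $k\ge3$ fixed positions. Its fixed nodes lie in distinct clusters, so $\mu(\mathcal C)\le1/(n_1n_2n_3^{k-2})$. The density of $A$ in $\mathcal C$ is thus at least $\mu(A)\kappa^{-k}n_1n_2n_3^{k-2}$.

By averaging, we can also fix positions 1 and $m$ without decreasing the density. For the resulting class, the quantity $\delta$ of Lemma 4.2 satisfies

$$\delta\ge\frac{\mu(A)\,n_1n_2n_3^{k-2}}{\kappa^k(4\Lambda)^{k+2}}\ge\frac{\mu(A)\,n_1n_2n_3}{\kappa^3(4\Lambda)^5}.$$

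Since $\delta\le\min\{1,2^{1-m}/\theta\}$, we conclude that

$$\mu(A)\le\frac{m^{O(1)}}{n_1n_2n_3}\,\ln^3(e/\theta)\,\min\{1,2^{1-m}/\theta\}. \tag{5.1}$$

### 5.2. Counting the Inequalities

The last step is the covering argument of Yannakakis (1991), in its usual weighted form. Take a relaxation of size $r$ that implies all winding inequalities. For each standard tour $T$, fix a feasible point $z(T)$ that projects to its incidence vector. For $k=1,\dots,r$, let $A_k$ contain the standard tours $T$ for which the $k$-th inequality is slack at $z(T)$. Let $A_0$ contain all standard tours. These sets do not depend on the labeling.

*For every labeling, each heavy tour $T$ belongs to some $A_k$ that contains no tight tour.* If no standard tour is tight, take $k=0$. Otherwise let $\bar z$ be the average of the points $z(T')$ over the tight tours $T'$. Suppose that every inequality slack at $z(T)$ were also slack at $\bar z$. Then $\bar z+\epsilon(\bar z-z(T))$ would be feasible for small $\epsilon>0$. At this point the left side of (2.1) equals $M-1-\epsilon M$, which is impossible. So some inequality is slack at $z(T)$ and active at $\bar z$. It is then active at every $z(T')$ with $T'$ tight, which proves the claim.

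Let $\theta_k(T):=\Pr[A_k\text{ contains no tight tour}\mid T\text{ is heavy}]$. By the claim, $\sum_{k:\,T\in A_k}\theta_k(T)\ge1$ for every $T$. The set $A_k^\theta:=\{T\in A_k:\theta_k(T)\ge\theta\}$ is $\theta$-safe. Averaging over $T$ and using (5.1), we get

$$1\le\sum_{k=0}^r\int_0^1\mu(A_k^\theta)\,d\theta\le(r+1)\left(\theta_0+\frac{m^{O(1)}}{n_1n_2n_3}\int_0^1\ln^3(e/\theta)\min\{1,2^{1-m}/\theta\}\,d\theta\right).$$

Splitting the last integral at $2^{1-m}$ shows that it is $O(m^42^{-m})$. Moreover $\theta_0\le2^{-m}/(n_1n_2n_3)$. Hence

$$r+1\ge2^mn_1n_2n_3/m^{\alpha_0}$$

for an absolute constant $\alpha_0$ that does not depend on $\alpha$. Take $\alpha\ge\alpha_0+1$. The right side is then at least 2, so $r\ge(r+1)/2\ge2^mn_1n_2n_3/m^\alpha$. ∎

The constant $\alpha$ produced by this proof is large, and we have not tried to reduce it. The theorem therefore says nothing about small clusters, and in particular it does not give the base 2 for the ordinary TSP polytope. It bounds the size of one linear program serving all cost vectors, and does not limit cutting plane methods that select their inequalities after seeing the costs.

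## REFERENCES

ALWEISS, R., S. LOVETT, K. WU, AND J. ZHANG. 2021. Improved Bounds for the Sunflower Lemma. *Ann. Math.* **194**, 795–815.

BECKNER, W. 1975. Inequalities in Fourier Analysis. *Ann. Math.* **102**, 159–182.

BELLMAN, R. 1962. Dynamic Programming Treatment of the Travelling Salesman Problem. *J. ACM* **9**, 61–63.

BONAMI, A. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20**, 335–402.

FIORINI, S., S. MASSAR, S. POKUTTA, H. R. TIWARY, AND R. DE WOLF. 2015. Exponential Lower Bounds for Polytopes in Combinatorial Optimization. *J. ACM* **62**, Article 17.

FIORINI, S., AND K. PASHKOVICH. 2015. Uncapacitated Flow-Based Extended Formulations. *Math. Programming* **153**, 117–131.

FISCHETTI, M., J. J. SALAZAR GONZÁLEZ, AND P. TOTH. 1997. A Branch-and-Cut Algorithm for the Symmetric Generalized Traveling Salesman Problem. *Opns. Res.* **45**, 378–394.

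GOMORY, R. E. 1969. Some Polyhedra Related to Combinatorial Problems. *Linear Algebra Appl.* **2**, 451–558.

GÖÖS, M., S. LOVETT, R. MEKA, T. WATSON, AND D. ZUCKERMAN. 2016. Rectangles Are Nonnegative Juntas. *SIAM J. Comput.* **45**, 1835–1869.

HELD, M., AND R. M. KARP. 1962. A Dynamic Programming Approach to Sequencing Problems. *J. SIAM* **10**, 196–210.

KAIBEL, V., K. PASHKOVICH, AND D. O. THEIS. 2012. Symmetry Matters for Sizes of Extended Formulations. *SIAM J. Discrete Math.* **26**, 1361–1382.

KANE, D., AND T. TAO. 2017. A Bound on Partitioning Clusters. *Electron. J. Combin.* **24**, P2.31.

KOTHARI, P. K., R. MEKA, AND P. RAGHAVENDRA. 2022. Approximating Rectangles by Juntas and Weakly Exponential Lower Bounds for LP Relaxations of CSPs. *SIAM J. Comput.* **51**.

KOWALIK, Ł., AND J. LAURI. 2016. On Finding Rainbow and Colorful Paths. *Theoret. Comput. Sci.* **628**, 110–114.

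PELLERITI, N., AND S. POKUTTA. 2026a. Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence. arXiv:2612.35578.

PELLERITI, N., AND S. POKUTTA. 2026b. A Near-Cubic Lower Bound on the Extension Complexity of the Spanning Tree Polytope. arXiv:2612.14834.

ROTHVOSS, T. 2017. The Matching Polytope Has Exponential Extension Complexity. *J. ACM* **64**, Article 41.

YANNAKAKIS, M. 1991. Expressing Combinatorial Optimization Problems by Linear Programs. *J. Comput. System Sci.* **43**, 441–466.
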